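# Optimal Basis Identification by Weighted Projections in Sublinear Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the passage from an interior solution of a bounded variable linear program with $n$ variables to an optimal basis. The classical procedure makes up to $n$ pivots, one after another. We replace the pivots by random weighted projections and prove two bounds in exact real arithmetic, each holding with probability at least $1-1/n$. From an optimal primal-dual pair, an optimal basis is found in parallel time $\sqrt n\,(\log n)^{O(1)}$ with polynomial work, for arbitrary real data. From a feasible pair with duality gap at most $\varepsilon^2$, $O(\log^4 n\,\log(nR/\varepsilon))$ projections and one Gaussian elimination give a basis that is optimal once the bounds and costs are moved by at most $\varepsilon$. Here $R\ge\varepsilon$ bounds the initial reduced costs and distances to the nearest bounds. Neither result involves a condition number of the constraint matrix or assumes nondegeneracy.

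**Key words.** basis identification, crossover, finite termination, interior-point methods, linear programming, parallel complexity, weighted projection

**AMS subject classifications.** 90C05, 65K05, 68W10, 68W20

## 1. Introduction

An interior-point method approaches the relative interior of the optimal face, but reoptimization and branch and bound call for an optimal basis. The step from one to the other is known as basis identification, or crossover.

Williams, El-Bakry, and Tapia [24] reach the optimal face of a bounded variable problem by a projection that weights each variable by its distance to the nearer bound. Their aim is a termination procedure about as expensive as one interior-point iteration. For the remaining step to a basis they refer to the pivoting method of Megiddo [17]. That method makes up to $n$ pivots, each depending on the previous one. Its chain of dependent steps can therefore be longer than the whole interior-point run, which needs $O(\sqrt n)$ iterations to halve the duality gap.

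In this work, we show that the projection of [24], with a second set of weights, can finish the job in far fewer dependent steps. We prove the following in exact real arithmetic.

1. Given an optimal primal-dual pair, a randomized method finds an exactly optimal basis in parallel time $\sqrt n\,(\log n)^{O(1)}$, independently of the data (Theorem 5.1).
2. Given a feasible pair with gap at most $\varepsilon^2$, a second randomized method finds a basis that is optimal to tolerance $\varepsilon$. The number of projections is polylogarithmic in $n$ and logarithmic in the ratio of the initial scale to $\varepsilon$ (Theorem 5.2). For integer data and a small enough $\varepsilon$, the basis is exactly optimal (Corollary 5.3).

We also observe that, from an optimal pair, a basis can be found sequentially within the usual operation bound for one dense factorization by fast matrix multiplication (Proposition 4.5).

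### 1.1. Background

The problem is

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u,\tag{1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$, $0<u_j\le\infty$, and $n\ge4$. For $y\in\mathbf R^m$, let $r=c-A^Ty$ be the vector of reduced costs. The pair $(x,y)$ is *feasible* if $x$ satisfies the constraints of (1) and $r_j\ge0$ whenever $u_j=\infty$. Its duality gap is

$$\sum_{r_j>0}x_jr_j+\sum_{r_j<0}(u_j-x_j)|r_j|.\tag{2}$$

A feasible pair is *optimal* if its gap is zero.

A *basis* is a partition $(\mathcal B,\mathcal L,\mathcal U)$ of the indices with $A_{\mathcal B}$ square and nonsingular and $u_{\mathcal U}$ finite. Its basic solution has $x_{\mathcal L}$ at the lower bounds, $x_{\mathcal U}$ at the upper bounds, $Ax=b$, and $r_{\mathcal B}=0$. The basis is *optimal* if $x_{\mathcal B}$ satisfies its bounds, $r_{\mathcal L}\ge0$, and $r_{\mathcal U}\le0$.

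We call a basis *$\varepsilon$-optimal* if it becomes optimal after each cost, and each bound of a nonbasic variable, is changed by at most $\varepsilon$. The data $A$ and $b$ are not changed.

### 1.2. Algorithmic Framework

The primal and dual halves of the task have a common form. Fix a subspace $V\subseteq\mathbf R^n$, bounds $u$, and a tolerance $\varepsilon\ge0$. For $0\le x\le u$, put

$$d_j=\min(x_j,u_j-x_j),\qquad \mathcal I=\{j:d_j>\varepsilon\},\qquad V(x)=\{v\in V: v_j=0\text{ for }j\notin\mathcal I\}.$$

The variables in $\mathcal I$ are *free* and the others are *fixed*. Given $0\le x^0\le u$, the *purification problem* is to find

$$x\in x^0+V(x^0)\quad\text{with}\quad 0\le x\le u\quad\text{and}\quad V(x)=\{0\}.\tag{3}$$

For $\varepsilon=0$, this asks for a vertex of the smallest face containing $x^0$.

The classical step is the *ratio test*: take a nonzero $v\in V(x)$ and move along $v$ or $-v$ until a variable reaches a bound. Each such step lowers $\dim V(x)$ by at least one.

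**ALGORITHM 1 (Basis Identification).** *Given a feasible pair $(x^0,y^0)$ with gap at most $\varepsilon^2$, do*

1. *Solve (3) from $x^0$ with $V=\ker A$. Let $x$ be the result and $\mathcal F$ its set of free variables.*
2. *Choose a diagonal matrix $\Sigma$ of signs $\pm1$ with $\Sigma r^0\ge0$. Solve (3) from $\Sigma r^0$ with $V=\operatorname{range}(\Sigma A^T)$ and infinite upper bounds. Write the result as $\Sigma r$, and set $\mathcal E=\{j:|r_j|\le\varepsilon\}$.*
3. *Choose $\mathcal F\subseteq\mathcal B\subseteq\mathcal E$ with $A_{\mathcal B}$ square and nonsingular.*
4. *Put each $j\notin\mathcal E$ in $\mathcal L$ if $r_j>0$ and in $\mathcal U$ if $r_j<0$. Assign each $j\in\mathcal E\setminus\mathcal B$ to the bound nearer to $x_j$.*

We charge unit cost for real arithmetic, comparisons, square roots, and uniform or standard normal samples. *Parallel time* is the depth of a computation with polynomially many processors. Ranks, inverses, null space bases, and the first maximal independent set of columns can all be computed in parallel time $O(\log^2n)$; see [4, 7, 20].

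### 1.3. Notation

We regard $V(x)$ as a subspace of $\mathbf R^{\mathcal I}$ and write $p$ for its dimension. For positive weights $w\in\mathbf R^{\mathcal I}$, set

$$h_j=w_j/d_j^2,\qquad H=\operatorname{diag}(h),\qquad S=\sum_{j\in\mathcal I}w_j.$$

The *weighted projection* $\Pi q$ of a vector $q$ solves

$$\text{minimize }\ \sum_{j\in\mathcal I}h_j(v_j-q_j)^2\quad\text{subject to}\quad v\in V(x).\tag{4}$$

With $V=\ker A$ and all $w_j=1$, this is the homogeneous form of model (10) in [24]. All projections with the same $x$ and $w$ share one matrix, and we count them as one *factorization*.

Let the columns of $Z$ be an orthonormal basis of $V(x)$, and let $M=Z^THZ$. Then $\Pi=ZM^{-1}Z^TH$. We define

$$\sigma_j=\Pi_{jj},\qquad \rho_j=\sigma_j/w_j.$$

A *random projection* is a vector $\Pi H^{-1/2}g$, where $g$ is a fresh standard normal vector. Throughout, $\ell=\lceil\log_2n\rceil$.

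Section 2 reviews earlier work, and Section 3 collects the lemmas that our methods share. Section 4 presents three techniques for the purification problem. Section 5 derives the bounds for basis identification, and Section 6 discusses their limits.

## 2. Historical Overview

Ye [25] and Mehrotra and Ye [19] showed how to move from a late interior-point iterate onto the optimal face. Williams, El-Bakry, and Tapia [24] adapted these methods to upper bounds by introducing the distances $d_j$.

Megiddo [17] proved that an optimal pair can be converted to an optimal basis in strongly polynomial time. Bixby and Saltzman [3] implemented basis recovery. Andersen and Ye [1] applied Megiddo's method to a nearby problem for which the current iterate is optimal, and Algorithm 1 follows this outline. Beling and Megiddo [2] lowered the cost of finding a basic solution from $O(m^2n)$ to $O(m^{1.594}n)$ operations. All of these methods perform their ratio tests in sequence.

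A second approach perturbs the costs so that the optimum is a vertex and then solves a linear program; see Mehrotra [18] and Ge, Wang, Xiong, and Ye [9]. With the path-following method of Lee and Sidford [14], the number of linear systems grows as the square root of the rank, times a logarithm of the required accuracy. Liu and Lu [15] base a crossover method on least squares problems. Strongly polynomial algorithms for general linear programming have recently been announced, with sequential bounds of high degree; see [22], which credits the first one to OpenAI.

We know of no earlier sublinear, data-independent bound on the parallel time of exact crossover. Nor do we know a bound on the number of linear systems, for crossover to a tolerance, that is polylogarithmic in the dimension.

Several of our tools come from other areas. Random walks that fix variables at their bounds appear in Deville and Tillé [8] and Lovett and Meka [16]. The closest antecedent of Section 4.1 is the graph sparsification method of Jambulapati, Sachdeva, Sidford, Tian, and Zhao [11]. They use projected random multiplicative steps to make a fraction of the edges negligible when the edges greatly outnumber the constraints. Reaching a vertex also requires progress when $p$ is much smaller than $n$.

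For that purpose we use a coarse form of the John ellipsoid weights of [6, 14] and a determinant potential in the spirit of Vaidya [23]. We estimate leverage scores by random projections, as in [21]. The bound of Section 4.2 resembles the $\sqrt n$ bound of Karp, Upfal, and Wigderson [13] for maximal independent sets, although the argument is different.

## 3. Technical Results

We first verify the framework.

**LEMMA 3.1.** *For every $\varepsilon\ge0$, Step 3 of Algorithm 1 can be carried out, and the resulting basis is $\varepsilon$-optimal.*

*Proof.* The last condition of (3) says that $A_{\mathcal F}$ has independent columns in Step 1, and that $A_{\mathcal E}$ has rank $m$ in Step 2.

Let $j\notin\mathcal E$. Purification does not change a variable that is fixed at the start. Hence $|r_j^0|>\varepsilon$, and $r^0_j$ has the sign of $r_j$. By (2), $x_j^0$ is within $\varepsilon$ of the bound assigned to $j$ in Step 4. Therefore $x_j=x^0_j$ and $j\notin\mathcal F$. This proves $\mathcal F\subseteq\mathcal E$, so $\mathcal B$ exists.

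Every nonbasic $x_j$ is within $\varepsilon$ of its assigned bound. Move that bound to $x_j$. We have $r=c-A^Ty$ for some $y$. Replace $c_j$ by $c_j-r_j$ for $j\in\mathcal E$. In the modified problem, $(x,y)$ is the basic solution, and it meets the optimality conditions. □

**LEMMA 3.2.** *Assume $p\ge1$.*

*(i) We have $0\le\sigma_j\le1$ and $\sum_j\sigma_j=p$. If $v$ is a random projection, then $v_j/d_j$ is normal with mean zero and variance $\rho_j$.*

*(ii) With $x$ held constant, increasing $w$ does not increase any $\rho_j$.*

*(iii) For every positive diagonal matrix $H'=\operatorname{diag}(h')$,*

$$\ln\det(Z^TH'Z)\ge\ln\det M+\sum_j\sigma_j\ln(h'_j/h_j).$$

*Proof.* The matrix $H^{1/2}ZM^{-1}Z^TH^{1/2}$ is an orthogonal projector of rank $p$ with diagonal $\sigma$. A random projection has covariance $ZM^{-1}Z^T$, whose $j$th diagonal entry is $\sigma_j/h_j=\rho_jd_j^2$. This proves (i). The covariance decreases in the semidefinite order as $H$ increases, which proves (ii).

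By the Cauchy–Binet formula, $\det(Z^THZ)$ is a polynomial in $h$ with nonnegative coefficients. Its logarithm is therefore convex in the variables $\ln h_j$. The gradient in these variables is $\sigma$, and (iii) follows. □

The purpose of the weights is to keep all the relative variances $\rho_j$ bounded without making $S$ large.

**PROCEDURE 1 (Balancing).** *Set $\mathcal J=\mathcal I$ and repeat the following $\ell$ times.*

**Step 1** *Obtain estimates $\tilde\rho_j$ of the current values $\rho_j$.*

**Step 2** *Delete from $\mathcal J$ every $j$ with $\tilde\rho_j\le4$. Double $w_j$ for every $j$ that remains.*

We call the estimates *accurate* if $\rho_j/2\le\tilde\rho_j\le2\rho_j$ for all $j$.

**LEMMA 3.3.** *Assume that $p\ge1$, that the initial weights lie in $[1/n,1]$, and that all estimates are accurate. Then Procedure 1 ends with $w_j\in[1/n,1]$ and $\rho_j\le8$ for all $j$. It increases $S$ by at most $p\ell/2$, and it does not increase $S-\ln\det M$.*

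*Proof.* A weight is doubled only if $\rho_j>2$, that is, $w_j<\sigma_j/2$. Hence no weight exceeds $1$, and one repetition increases $S$ by at most $\frac12\sum_{j\in\mathcal J}\sigma_j\le p/2$. By Lemma 3.2(iii), the same repetition increases $\ln\det M$ by at least $(\ln2)\sum_{j\in\mathcal J}\sigma_j$. Since $\ln 2>1/2$, the last assertion follows.

An index has $\rho_j\le8$ when it is deleted, and this persists by Lemma 3.2(ii). An index that is never deleted ends with $w_j\ge2^\ell/n\ge1$, so $\rho_j\le1$. □

## 4. Mathematical Models and Solution Techniques

### 4.1. Random Weighted Projections

Let $\varepsilon>0$ and $R\ge\max(\varepsilon,\max_jd_j(x^0))$. Our first technique moves $x$ along random projections. A symmetric relative step decreases the logarithm of a distance on average. The ellipsoid $\{v\in V(x):v^THv\le1\}$ therefore tends to shrink, and the weights make its log-volume fall at a rate proportional to its dimension. Set

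$$\eta^2=\frac1{64\ln(24n)},\qquad\gamma=\frac{\eta^2}{16},\qquad\Lambda=\ln\frac{4n^9R^2}{\varepsilon^2},\qquad T=\Big\lceil\frac{2\Lambda}{\gamma}\ln(3n^4)\Big\rceil.$$

**PROCEDURE 2 (Purification to a Tolerance).** *Set $x=x^0$ and $w_j=1/n$ for $j\in\mathcal I$. Repeat the following $T$ times.*

**Step 1** *Apply Procedure 1. Estimate $\rho_j$ by the average of $(v_j/d_j)^2$ over $O(\log(nT))$ random projections $v$.*

**Step 2** *Draw one more random projection $v$, and put $\xi_j=\eta v_j/d_j$. If $\|\xi\|_\infty\le1/2$, replace $x$ by $x+\eta v$.*

**Step 3** *Replace each $w_j$ by $(1-\gamma)w_j+\gamma/n$.*

**Step 4** *Remove from $\mathcal I$ the variables with $d_j\le\varepsilon$.*

**THEOREM 4.1.** *For $\varepsilon>0$ and $R$ as above, problem (3) can be solved with probability at least $1-3/n^3$ using $O(\log^3n\,\log(nR/\varepsilon))$ factorizations and $O(\log^4n\,\log(nR/\varepsilon))$ weighted projections. The remaining work is $O(n)$ operations per projection.*

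*Proof.* If $\Lambda>n$, at most $n$ ratio tests along random projections solve (3) within the stated bounds. We therefore assume $\Lambda\le n$ and use Procedure 2. Then $T=O(\Lambda\log^2n)$ and $\log(nT)=O(\log n)$, which gives the counts.

Step 2 changes $x_j$ by at most $d_j/2$, and fixed variables never move. Thus the first two conditions of (3) always hold. It remains to show that $p$ reaches zero.

*Regular runs.* The moves are symmetrically distributed given the past. The distance from $x_j$ to the bound initially nearer to it is therefore a nonnegative martingale, and it starts at a value at most $R$. By the maximal inequality, the probability that some $d_j$ ever exceeds $n^4R$ is at most $n^{-3}$.

By the tail bound for chi-square variables, a suitable constant in Step 1 makes all estimates accurate except with probability $n^{-3}$. Call the run *regular* as long as neither of these exceptions has occurred.

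*The potential.* In a regular run the weights stay in $[1/n,1]$. A variable that is free before Step 2 has $d_j>\varepsilon/2$ after it. Hence

$$\frac1{n^9R^2}\le h_j\le\frac4{\varepsilon^2}.\tag{5}$$

The upper bound needs only the accuracy of the estimates. The eigenvalues $\lambda_1\le\dots\le\lambda_p$ of $M$ obey the same bounds. Let $K=4e^\Lambda/\varepsilon^2$ and define

$$\Phi=S+\sum_{i=1}^p\ln(K/\lambda_i)=S+p\ln K-\ln\det M.$$

By (5), each term of the sum lies in $[\Lambda,2\Lambda]$. Since $\Lambda\ge1$,

$$\Lambda p\le\Phi\le2\Lambda(p+S/2).\tag{6}$$

*One iteration.* Suppose that $p\ge1$ and that the run is regular through Step 1. By Lemma 3.3, that step does not increase $\Phi$, and it leaves all $\rho_j\le8$. We condition on the state at this moment. The symbols $\sigma,\rho,w,S$ below refer to it.

Let $\mathcal A$ be the event $\|\xi\|_\infty\le1/2$. Each $\xi_j$ is normal with variance $\eta^2\rho_j\le8\eta^2$, so

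$$\Pr(\mathcal A^c)\le2n\exp\big(-1/(64\eta^2)\big)=1/12.$$

Since $\mathbf E\,\xi_j^4=3\eta^4\rho_j^2$, the Cauchy–Schwarz inequality gives $\mathbf E[\xi_j^2;\mathcal A^c]\le\eta^2\rho_j/2$. Therefore $\mathbf E[\xi_j^2;\mathcal A]\ge\eta^2\rho_j/2$.

On $\mathcal A$, the new value of $d_j$ is at most $d_j(1\pm\xi_j)$. The sign is determined by which bound was nearer before the move. By Lemma 3.2(iii) and the symmetry $\xi\mapsto-\xi$, the expected increase of $\ln\det M$ in Step 2 is at least

$$-\sum_j\sigma_j\,\mathbf E[\ln(1-\xi_j^2);\mathcal A]\ \ge\ \frac{\eta^2}2\sum_j\frac{\sigma_j^2}{w_j}\ \ge\ \frac{\eta^2p^2}{2S}=\frac{8\gamma p^2}S.$$

The second inequality is Cauchy–Schwarz together with $\sum_j\sigma_j=p$.

Step 3 lowers $\ln\det M$ by at most $-p\ln(1-\gamma)\le2\gamma p$. It changes $S$ by at most $-\gamma S+\gamma\le-\gamma S+\gamma p$.

Step 4 deletes terms from $S$ and restricts the quadratic form to a subspace. By interlacing, the $i$th smallest eigenvalue of the restriction is at least $\lambda_i$. All terms of $\Phi$ are positive, so Step 4 does not increase $\Phi$.

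The expected decrease of $\Phi$ in Steps 2–4 is therefore at least

$$\gamma\Big(\frac{8p^2}S+S-3p\Big)\ \ge\ \gamma\Big(p+\frac S2\Big)\ \ge\ \frac{\gamma}{2\Lambda}\,\Phi.$$

Here we used $8p^2/S+S/2\ge4p$ and (6).

*Conclusion.* Let $Y_t$ equal $\Phi$ after $t$ iterations if the run is still regular and $p\ge1$, and let $Y_t=0$ otherwise. We have shown that

$$\mathbf E\,Y_{t+1}\le\big(1-\gamma/(2\Lambda)\big)\,\mathbf E\,Y_t.$$

Since $Y_0\le3\Lambda n$, we obtain $\mathbf E\,Y_T\le\Lambda/n^3$. By (6), a nonzero $Y_T$ is at least $\Lambda$, so $\Pr(Y_T\ne0)\le n^{-3}$. Adding the probabilities of the two exceptions completes the proof. □

### 4.2. Simultaneous Ratio Tests

Now let $\varepsilon=0$. Procedure 2 does not apply, because the polyhedron may have features on arbitrarily small scales. We instead carry out many ratio tests at once, along directions chosen so that the tests hardly interact. Set

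$$\alpha=\frac1{4\sqrt\ell},\qquad\beta=\frac\alpha{32},\qquad\tau=\frac{\beta}{2+\ln(40n^3)},\qquad N=\frac{8\sqrt n}{\tau^2}=O(\sqrt n\log^3n).$$

Suppose $p\ge1$. Apply Procedure 1 from $w_j=1/n$, using the exact values of $\rho_j$, and then multiply all weights by $8$. By Lemma 3.3,

$$\rho_j\le1\ \text{ for all }j,\qquad S\le8(1+p\ell/2)\le8p\ell.\tag{7}$$

In this subsection, inner products and norms on $V(x)$ are those of $\langle v,v'\rangle=v^THv'$. In this metric a random projection is a standard normal vector.

Each finite bound on a free variable restricts a displacement $s\in V(x)$ by an inequality $-s_j/x_j\le1$ or $s_j/(u_j-x_j)\le1$. We write it as $\langle a,s\rangle\le1$ with $a\in V(x)$, and call $a$ a *row*. There are at most $2n$ rows.

The row of the nearer bound of variable $j$ is $a_j=\pm\Pi e_j/(h_jd_j)$, where $e_j$ is the $j$th unit vector. It satisfies $\|a_j\|^2=\rho_j$. The row of the farther bound is no longer than $a_j$. Thus all rows have norm at most $1$, and

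$$\sum_{j\in\mathcal I}w_j\langle a_j,s\rangle^2=\|s\|^2\quad\text{for }s\in V(x).\tag{8}$$

A *random direction* is $v=a_j/\|a_j\|$, where $j$ is drawn from $\{j:\rho_j\ge\alpha^2\}$ with probability proportional to $\sigma_j=w_j\|a_j\|^2$. By (7), the excluded indices have $\sum\sigma_j\le\alpha^2S\le p/2$. Hence (8) gives

$$\mathbf E\,\langle v,s\rangle^2\le\frac2p\|s\|^2\quad\text{for }s\in V(x).\tag{9}$$

Let $k=\lfloor p/N\rfloor$, suppose that $k\ge1$, and draw independent random directions $v_1,\dots,v_k$. The rows that may block $v_i$ form the group

$$G_i=\{a:\langle a,v_i\rangle\ge\alpha/4\}.$$

The row from which $v_i$ was drawn satisfies $\langle a,v_i\rangle\ge\alpha$, so it belongs to $G_i$. For $a,a'\in G_i$, the comparison of their ratios is governed by the *difference vector*

$$f=\frac{a}{\langle a,v_i\rangle}-\frac{a'}{\langle a',v_i\rangle}.\tag{10}$$

Note that $\langle f,v_i\rangle=0$.

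**LEMMA 4.2.** *With probability at least $3/4$, every row $a$ and every difference vector $f$ satisfy*

$$\sum_{l=1}^k|\langle a,v_l\rangle|-\max_l|\langle a,v_l\rangle|\le\beta,\qquad\sum_{l=1}^k|\langle f,v_l\rangle|\le\beta\|f\|.\tag{11}$$

*Proof.* We treat large and small terms separately. Let $W_i$ be the span of the rows with $|\langle a,v_i\rangle|>\tau$. By (9) and Markov's inequality, $\mathbf E\dim W_i\le4n/(p\tau^2)$.

For $l\ne i$, the direction $v_l$ is independent of $W_i$. Apply (9) to an orthonormal basis of $W_i$. The projection of $v_l$ onto $W_i$ then has norm greater than $\tau$ with probability at most

$$\frac{2\,\mathbf E\dim W_i}{p\tau^2}\le\frac{8n}{p^2\tau^4}.$$

The probability that this happens for some pair $(i,l)$ is at most $8nk^2/(p^2\tau^4)\le1/8$.

Suppose that it does not happen. Then each row has $|\langle a,v_l\rangle|>\tau$ for at most one $l$. Moreover, every difference vector of $G_i$ lies in $W_i$, so $|\langle f,v_l\rangle|\le\tau\|f\|$ for all $l$.

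For the small terms, fix a vector $q$ with $\|q\|\le1$ and put $X_l=\min(|\langle q,v_l\rangle|,\tau)$. These variables are independent, and (9) gives $\sum_l\mathbf EX_l\le k\sqrt{2/p}\le\tau$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbf E\exp(\sum_lX_l/\tau)\le e^2$. Hence

$$\Pr\Big(\sum_lX_l>\beta\Big)\le e^{2-\beta/\tau}=\frac1{40n^3}.$$

Apply this to every row. For each $i$, also condition on $v_i$ and apply it to $f/\|f\|$ for every nonzero difference vector of $G_i$, summing over $l\ne i$. There are at most $2n+4kn^2\le5n^3$ applications, so they all succeed except with probability $1/8$. Together with the bounds on the large terms, this gives (11). □

The second inequality of (11) is relative to $\|f\|$. It remains useful however nearly parallel two rows are, and this is why the final bound does not depend on the data.

For an offset $g\in V(x)$ and step lengths $t\in\mathbf R^k$, define

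$$F_i(t;g)=\min_{a\in G_i}\frac{1-\langle a,g\rangle-\sum_{l\ne i}t_l\langle a,v_l\rangle}{\langle a,v_i\rangle}.\tag{12}$$

This is the ratio test for $v_i$ within its group, taken after the other moves have been made. Set $\nu=1/(80\sqrt n)$ and $\theta=\nu/(800n^2)$.

**PROCEDURE 3 (Exact Purification).** *Set $x=x^0$. While $p\ge1$, do the following.*

**Step 1** *If $p<N$, make one ratio test and begin the next iteration. Otherwise compute weights satisfying (7) and draw $v_1,\dots,v_k$.*

**Step 2** *Let $g$ be $\nu$ times a random projection. Starting from $\tilde t=0$, apply $\tilde t\leftarrow F(\tilde t;g)$ a total of $\lceil\log_8(2/(\alpha\theta))\rceil$ times.*

**Step 3** *For each $i$, choose a row $a^{(i)}$ attaining the minimum in $F_i(\tilde t;g)$. Solve the $k\times k$ system*

$$\Big\langle a^{(i)},\,g+\sum_lt_lv_l\Big\rangle=1,\qquad i=1,\dots,k.\tag{13}$$

**Step 4** *If (13) is nonsingular and $x+g+\sum_lt_lv_l$ satisfies the bounds, accept this point as the new $x$. Otherwise make one ratio test.*

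An accepted point makes $k$ linearly independent rows tight, so it lowers $p$ by at least $k$.

**LEMMA 4.3.** *If $p\ge N$, Step 4 accepts with probability at least $1/2$.*

*Proof.* Fix directions satisfying (11). If $a\in G_i$, then $\langle a,v_i\rangle>\beta$, so this is the largest term in the first sum of (11). Consequently

$$\sum_{l\ne i}|\langle a,v_l\rangle|\le\beta\le\tfrac18\langle a,v_i\rangle\qquad\text{for }a\in G_i.\tag{14}$$

In particular, the groups are disjoint, and the matrix of (13) is strictly diagonally dominant.

*The fixed point.* By (14), $F(\cdot\,;g)$ contracts the maximum norm on $\mathbf R^k$ by the factor $1/8$, for every $g$. Let $t(g)$ be its fixed point, and put $s(g)=g+\sum_lt_l(g)v_l$. Each $F_i$ is $(4/\alpha)$-Lipschitz in $g$, so

$$\|t(g)-t(g')\|_\infty\le\frac87\cdot\frac4\alpha\|g-g'\|\le\frac5\alpha\|g-g'\|.\tag{15}$$

*Feasibility.* Markov's inequality gives $\Pr(\|g\|>1/8)\le64p\nu^2\le1/100$. Suppose $\|g\|\le1/8$.

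For $t\in[0,2/\alpha]^k$, every numerator in (12) lies within $1/8+2\beta/\alpha=3/16$ of $1$. Each group has a denominator at least $\alpha$. Hence $F$ maps this box into itself, and $t(g)$ belongs to it. The number of iterations in Step 2 then ensures $\|\tilde t-t(g)\|_\infty\le\theta$.

By (12), $s(g)$ satisfies every row that belongs to a group, with equality for the minimizing rows. A row in no group has $\langle a,v_l\rangle<\alpha/4$ for all $l$. Since $0\le t_l(g)\le2/\alpha$, (11) gives

$$\langle a,s(g)\rangle\le\frac18+\frac2\alpha\cdot\frac\alpha4+\frac{2\beta}\alpha<1.$$

Thus $x+s(g)$ satisfies all the bounds.

*Identification of the minimizing rows.* Fix $a,a'\in G_i$ with difference vector $f$. The difference of their ratios in (12) has the form

$$\varphi(t,g)=\text{constant}-\Big\langle f,\,g+\sum_lt_lv_l\Big\rangle.$$

If $f=0$, it takes the same value at $\tilde t$ and at $t(g)$.

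Suppose $f\ne0$, and let $g'=g+zf/\|f\|$ for arbitrary $g\in V(x)$ and $z\in\mathbf R$. By (11) and (15),

$$|\varphi(t(g'),g')-\varphi(t(g),g)|\ \ge\ |z|\,\|f\|\Big(1-\frac{5\beta}\alpha\Big)\ \ge\ \frac{|z|\,\|f\|}2.$$

On each line parallel to $f$, the set where $|\varphi(t(g),g)|\le\theta\|f\|$ therefore has diameter at most $4\theta$. The component of $g$ along $f$ is normal with standard deviation $\nu$ and is independent of the orthogonal components. Hence this set has probability at most $4\theta/(\nu\sqrt{2\pi})\le2\theta/\nu$.

There are at most $4n^2$ pairs. Except with probability $8n^2\theta/\nu=1/100$, every pair with $f\ne0$ thus satisfies $|\varphi(t(g),g)|>\theta\|f\|$. On the other hand, when $\|g\|\le1/8$, (11) gives

$$|\varphi(\tilde t,g)-\varphi(t(g),g)|\le\beta\theta\|f\|<\theta\|f\|.$$

All comparisons in (12) then have the same outcome at $\tilde t$ as at $t(g)$. The rows chosen in Step 3 are therefore minimizers at $t(g)$. It follows that $t(g)$ is the unique solution of (13), and Step 4 accepts.

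The total probability of the excluded events is at most $1/4+2/100<1/2$. □

**THEOREM 4.4.** *For $\varepsilon=0$, Procedure 3 solves (3). With probability at least $1-1/n^3$ it stops within $O(\sqrt n\log^4n)$ iterations, each using $O(\log n)$ factorizations.*

*Proof.* Every iteration keeps $x$ feasible, leaves the fixed variables unchanged, and lowers $p$. The procedure therefore ends with a solution of (3).

If $p<N$, the ratio test lowers $p$ by at least $1>p/N$. If $p\ge N$, then by Lemma 4.3, $p$ falls by at least $k\ge p/(2N)$ with probability at least $1/2$. In either case the expected new dimension is at most $(1-1/(4N))p$. After $\lceil16N\ln n\rceil$ iterations we have $\Pr(p\ge1)\le\mathbf E\,p\le n^{-3}$. □

### 4.3. Recursive Elimination

The preceding techniques shorten the chain of dependent steps. When only the total number of operations matters, the ratio test can serve as the pivot rule in the recursive elimination of Bunch and Hopcroft [5]. This observation is simple and may be known. We record it because it improves the bound of [2]. Let $\omega>2$ be such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations.

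**PROPOSITION 4.5.** *From an optimal pair for (1), an optimal basis can be computed deterministically in $O(nm^{\omega-1})$ arithmetic operations.*

*Proof.* Let $Y$ be an $n'\times p$ matrix of rank $p$, and let $x\in\mathbf R^{n'}$ satisfy its bounds. We show how to move $x$ feasibly within $x+\operatorname{range}Y$ until a set $\mathcal J$ of $p$ variables is at bounds, with the row submatrix $Y_{\mathcal J}$ nonsingular.

For $p=1$, use a ratio test, allowing a step of length zero. Otherwise split the columns evenly as $Y=[Y',Y'']$. Treat $Y'$ recursively to obtain $\mathcal J'$, and then treat

$$Y''-Y'(Y'_{\mathcal J'})^{-1}Y''_{\mathcal J'}$$

to obtain $\mathcal J''$. The displayed matrix has full column rank and vanishes on the rows $\mathcal J'$. Hence $\mathcal J'\cup\mathcal J''$ has the required properties. The cost satisfies $C(p)\le C(\lceil p/2\rceil)+C(\lfloor p/2\rfloor)+O(n'p^{\omega-1})$, so $C(p)=O(n'p^{\omega-1})$.

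In Step 2 of Algorithm 1, take the columns of $Y$ to be a basis of $V(\Sigma r^0)$. Here $p\le m$, so one application suffices.

In Step 1, maintain a set of free variables with independent columns. Add up to $m$ unprocessed free variables, apply the recursion to the null space of these at most $2m$ columns, and keep the variables that remain free. There are at most $\lceil n/m\rceil$ batches, each costing $O(m^\omega)$.

The null space bases and the column selection of Step 3 fit within the same bounds [10, 12]. Lemma 3.1 completes the proof. □

## 5. Complexity Results

We now insert the two randomized procedures into Algorithm 1. The model of computation is that of Section 1.2.

**THEOREM 5.1.** *Let (1) have arbitrary real data, and let an optimal pair be given. Algorithm 1 with Procedure 3 returns an optimal basis. With probability at least $1-1/n$, it uses $O(\sqrt n\log^5n)$ factorizations and runs in parallel time $\sqrt n\,(\log n)^{O(1)}$.*

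*Proof.* Apply Lemma 3.1 with $\varepsilon=0$, and apply Theorem 4.4 to the primal and the dual purification.

One iteration of Procedure 3 forms $O(\log n)$ projection matrices, draws its directions simultaneously, evaluates (12) $O(\log n)$ times, and solves (13). Each of these operations takes polylogarithmic parallel time, as does a ratio test.

For Step 3 of Algorithm 1, list the columns of $\mathcal F$ before the other columns of $\mathcal E$, and take the first maximal independent set. □

**THEOREM 5.2.** *Let $\varepsilon>0$, and let $(x^0,y^0)$ be a feasible pair for (1) with gap at most $\varepsilon^2$. Put*

$$R=\max\Big(\varepsilon,\ \max_j\min(x^0_j,u_j-x^0_j),\ \|c-A^Ty^0\|_\infty\Big).$$

*With probability at least $1-1/n$, an $\varepsilon$-optimal basis is obtained from $O(\log^4n\,\log(nR/\varepsilon))$ weighted projections, $O(n)$ further operations per projection, and one Gaussian elimination. The computation can be done in parallel time $(\log n)^{O(1)}\log(nR/\varepsilon)$.*

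*Proof.* Apply Theorem 4.1 to both purifications and then Lemma 3.1. The failure probability is at most $6/n^3\le1/n$. The elimination carries out Step 3 of Algorithm 1, which can be done in parallel as in the preceding proof. □

A failure in Theorem 5.2 is detected in Step 3, since either $A_{\mathcal F}$ has dependent columns or $A_{\mathcal E}$ has rank less than $m$. The run can then be repeated.

**COROLLARY 5.3.** *Suppose that $A$, $b$, $c$, and the finite upper bounds are integral. Let $\Delta$ bound the absolute values of the $m\times m$ minors of $A$, and take $\varepsilon=1/(2n\Delta)$. From a feasible pair with gap at most $\varepsilon^2$, the method of Theorem 5.2 finds an exactly optimal basis, with probability at least $1-1/n$, using $O(\log^4n\,\log(nR\Delta+n))$ weighted projections.*

*Proof.* Consider an $\varepsilon$-optimal basis, and let $\delta=|\det A_{\mathcal B}|\le\Delta$. By Cramer's rule, the entries of $A_{\mathcal B}^{-1}A$ are at most $\Delta/\delta$ in absolute value. Undoing the perturbation therefore changes each basic variable and each reduced cost by at most $(n+1)\varepsilon\Delta/\delta<1/\delta$.

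In the original problem these quantities are integer multiples of $1/\delta$, and the bounds are integers. None of them can violate its bound or sign condition by a positive amount smaller than $1/\delta$. Hence the basis is optimal. □

## 6. Concluding Remarks

The distance to the nearer bound was introduced in [24] to keep one projection feasible. Combined with balancing weights, it leads all the way to an optimal basis. For a fixed ratio $R/\varepsilon$, the number of linear systems needed to obtain an $\varepsilon$-optimal basis is polylogarithmic in $n$. An exact basis can be obtained from an optimal pair in parallel time $\sqrt n\,(\log n)^{O(1)}$, whatever the data.

These are results in exact real arithmetic. We have not analyzed rounding errors or bit lengths, and we report no experiments. The constants are large, and Procedure 3 may do more total work than pivoting.

It remains open whether exact basis identification from an optimal pair is possible in polylogarithmic parallel time for arbitrary data. In our proof the factor $\sqrt n$ comes from Lemma 4.2, which requires the simultaneous ratio tests to be nearly independent.
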